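# "How do I know my MDP is easy?" The price of certifying the environmental norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard, Mann and Mannor (2014) measure the hardness of a Markov Decision Process (MDP) by its environmental norm, the largest one-step standard deviation of a value function. If this norm is at most $C$ for every policy, few samples suffice to learn a model that evaluates every policy to accuracy $\varepsilon$. We determine how much of this saving remains when the learner is not told $C$ and must decide when to stop.

Consider discounted MDPs with $S$ states, two actions, at most two successors per action, known rewards, horizon $H$ and a generative model, and let policies be Markov but possibly time-dependent. Suppose that $\varepsilon\le C^2\le1$, that $H\ge\log^2S$, and that $H$ and $1/\varepsilon$ are at most polynomial in $S$. Up to logarithms, the optimal number of samples is $SC^2H^2/\varepsilon^2$. For polynomial-time learners it is $SC^2H^3/\varepsilon^2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The lower bound also holds for every $L_q$ or Orlicz version of the norm.

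We also study the all-policy norm of a single transition followed by $T$ layers with $A$ actions. Unless $\mathsf P=\mathsf{NP}$, its best polynomial-time approximation factor is $A^{(1/2\pm o(1))T}$ for large $A$ and $T$.

## 1 Introduction

If an MDP is easy, can a learner find this out and stop early? Maillard, Mann and Mannor (2014), henceforth MMM, prove a simulation lemma in which the error of a model on a policy scales with the environmental norm of that policy. They observe that a bound valid for *all* policies would carry over to algorithms such as R-MAX. They could not compute this bound for their benchmarks, and examined the policies met by policy iteration instead.

We show that this difficulty is unavoidable and that it costs samples. An MDP can be easy for every policy, and the data can suffice to prove it, while an efficient learner must still sample as much as in the worst case.

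**Previous work** Efficient algorithms now achieve regret that adapts to an unknown variance (Zanette and Brunskill, 2019; Zhou et al., 2023; Zamir et al., 2026). They never have to certify that the variance is small. Pananjady and Wainwright (2019) give variance-dependent guarantees for evaluating one policy. Worst-case rates are given by Azar et al. (2013) and, for uniform evaluation of policies, by Yin et al. (2021).

On computing hardness, Conserva and Rauber (2022) note that the norm of a fixed policy is tractable, and Tuynman et al. (2024) give a statistical obstacle to estimating the bias span. Le Lan et al. (2021) study distances between states defined by a maximum over policies. The closest complexity results concern decision problems. It is NP-hard to check the unichain condition (Tsitsiklis, 2007), or to decide whether one stationary deterministic policy equalizes two reachability probabilities (Gerlach et al., 2025). These works give neither approximation thresholds nor a gap in sample complexity.

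**Contributions** Our main result (Theorem 3) gives the cost of adapting to the all-policy norm, with and without a limit on computation. For two actions and two successors, in the parameter range above, the bounds match up to logarithms. If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, polynomial time costs one factor of the horizon. This rests on nearly matching bounds for approximating the norm of a known MDP with bounded branching (Theorem 1). For a single transition in a layered MDP, we identify the approximation threshold as essentially $\sqrt A$ per step (Theorem 2).

**Outline** Section 2 studies the approximation of the norm when the MDP is known. Section 3 turns to learning. The lemmas are proved in the supplementary material.

## 2 The hardness over all policies and its approximation

Let $M=\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ have $S$ states, $A$ actions, rewards in $[0,1]$, discount $\gamma\ge1/2$ and horizon $H=1/(1-\gamma)$. It has *branching* $K$ if each $p(\cdot|s,a)$ is supported on at most $K$ states. The distribution-norm $\|f\|_\nu$ is the standard deviation of $f$ under $\nu$. Inputs to algorithms are rational, $\log$ is in base 2, and $c$ denotes positive absolute constants.

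**Definition 1 (All-policy norm)** *Let $\Pi$ be the set of deterministic Markov policies $\pi=(\pi_0,\pi_1,\dots)$, where $\pi_t:\mathcal S\to\mathcal A$. We set*
$$C_M(s,a)=\sup_{\pi\in\Pi}\|V^\pi\|_{p(\cdot|s,a)},\qquad \bar C_M=\max_{s,a}C_M(s,a).$$

Time-dependent policies are the ones that appear in Kakade's (2003) analysis of R-MAX. All our lower bounds also hold if $\Pi$ contains only the stationary policies.

### 2.1 The worst transition: one factor of the horizon

**Theorem 1**

*(a) Given $M$ with branching $K$ and $\tau>0$, one can compute a number $U$ with*
$$\bar C_M\le U\le4\sqrt K\,H\,\bar C_M+\tau$$
*in time polynomial in the input length, $H$ and $1/\tau$.*

*(b) For $A=K=2$ and $H=S$, it is NP-hard to distinguish $\bar C_M\le1$ from $\bar C_M\ge cH/\log H$.*

For (a), we relax a policy to a controller of two walkers $(X_t,A_t)$ and $(Y_t,B_t)$. They start at the same state and draw their transitions independently. The controller chooses both actions as a function of the joint history, with one restriction: $A_t=B_t$ whenever $X_t=Y_t$. Define
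$$D_T=\sum_{t<T}\gamma^t\big(r(X_t,A_t)-r(Y_t,B_t)\big),\qquad W_T(M)=\max\sqrt{\mathbb E D_T^2},$$
where the maximum is over starting states and controllers. Let $G_T=\sum_{t<T}\gamma^tr(X_t,A_t)$.

**Lemma 1** *For every $\pi\in\Pi$ and every starting state,*
$$\sqrt{\operatorname{Var}^\pi(G_T)}\le W_T(M)\le\min\big\{H,\ 2\sqrt KH\bar C_M+\gamma^TH\big\}.$$
*Moreover, $W_T(M)$ can be computed within $\tau$ in time polynomial in the input length, $T$, $H$ and $1/\tau$.*

For (b), we use the PCP theorem (Arora et al., 1998) in the following form. For some rational $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment falsifies at least an $\eta$ fraction of the clauses. We may assume that there are $m=2^k$ clauses of four literals each. Indeed, starting from 3SAT, repeat one literal in each clause and repeat the clauses as evenly as possible. This at most halves $\eta$.

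**The relay MDP** The construction has $\ell=2k+5$ layers arranged in a cycle, and each transition advances one layer. Layer 0 is $\{x_+,x_-\}$. The reward is $\lambda$ at $x_+$ and zero elsewhere. Where no choice is described, the two actions coincide.

1. From $x_+$, a tree of $k+2$ fair coin flips selects one of the $4m$ occurrences of literals. Leaves with the same variable are identified. At the resulting *variable state*, the action selects one of the two *literal states* of that variable.
2. From $x_-$, a tree of $k$ fair coin flips selects a clause. After one idle step, two binary actions select one of its literals and lead to that literal state.
3. Both routes thus reach the same layer of literal states. There the action selects one of two states $y_+,y_-$.
4. From $y_-$, a deterministic path of $k+1$ steps leads to $x_-$. From $y_+$, a tree of $k$ binary actions selects one of $m$ *gates*. Gate $j$ leads to $x_-$ with probability $\varphi_j$ and to $x_+$ otherwise.

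We add to the last layer a state $o$ that leads to $x_+$ or $x_-$ with equal probability. There are fewer than $32m$ states, and we pad to $S=32m$ with isolated absorbing states. Thus $A=K=2$ and $\ell\le2\log S$.

The meeting of clauses and variables at literal states is in the spirit of Tsitsiklis (2007). The gates adapt the lower-bound instance of Azar et al. (2013).

**Lemma 2** *If the formula is far, then under every $\pi\in\Pi$ the values of two states in the same layer differ by at most $4\lambda/\eta$. Hence $\bar C_M\le2\lambda/\eta$. If it is satisfiable, then for each $j$ there is a stationary policy, not depending on $\varphi$, with*
$$V(x_-)=0,\qquad V(x_+)=\frac{\lambda}{1-\beta+\beta\varphi_j},\qquad\text{where }\beta=\gamma^\ell.\tag{1}$$

We write $\theta=\ell/H$, so that $1-\beta\le\theta$.

**Proof of Theorem 1** (a) Start at $s$, play $a$, and then follow $\pi$. Conditioning on the first transition gives
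$$\gamma\|V^\pi\|_{p(\cdot|s,a)}\le\sqrt{\operatorname{Var}(G_\infty)}\le W_T(M)+\gamma^TH.$$
Choose the least $T$ with $\gamma^TH\le\tau/8$, and compute $w\in[W_T(M),W_T(M)+\tau/4]$. By Lemma 1, $U=2(w+\gamma^TH)$ satisfies both inequalities.

(b) Take $\lambda=\eta/2$ and all $\varphi_j=\theta$. A far formula gives $\bar C_M\le1$. A satisfiable one gives $V(x_+)\ge\lambda/(2\theta)$ in (1). The norm at $o$ is then at least $\lambda/(4\theta)\ge\eta H/(16\log S)$. $\square$

### 2.2 A single transition: a factor $\sqrt A$ per step

To decide whether one particular transition is worth learning, one needs $C_M(s,a)$. This is much harder to approximate than its maximum.

Say that $(s_0,a_0)$ has *depth* $T$ if there are disjoint sets $L_1,\dots,L_{T+1}$ such that:

- $L_1$ is the support of $\nu=p(\cdot|s_0,a_0)$;
- for $t\le T$, every action leads from $L_t$ into $L_{t+1}$;
- the states of $L_{T+1}$ are absorbing, with rewards independent of the action.

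Stationary and time-dependent policies then give the same set of value vectors on $L_1$. Branching is unrestricted in this subsection.

**Theorem 2** *Let $(s_0,a_0)$ have depth $T$.*

*(a) A semidefinite program of polynomial size has value $Z$ satisfying*
$$C_M(s_0,a_0)\le Z\le(1+2\sqrt A)^T\,C_M(s_0,a_0).$$

*(b) For every $\zeta\in(0,1/2)$ there are arbitrarily large $A$ such that, for every $T\ge3$, approximating $C_M(s_0,a_0)$ within a factor $A^{(1/2-\zeta)(T-2)}$ is NP-hard.*

Part (a) applies Grothendieck's inequality once per step. See Alon and Naor (2006) for its algorithmic use and Blei (1979) for multilinear versions. We need the following form.

**Lemma 3** *Let $u_{ia},w_j$ be finitely many Euclidean vectors with $\sum_a|u_{ia}|^2\le1$ and $|w_j|\le1$. Suppose that $\sum_ab_au_{ia}=0$ for all $i$, for some scalars $b_a$. Then there are real random variables $X_{ia},Y_j$ with*
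$$\sum_aX_{ia}^2\le1,\quad\sum_ab_aX_{ia}=0,\quad|Y_j|\le1,\quad\langle u_{ia},w_j\rangle=2\,\mathbb E[X_{ia}Y_j].$$

**Proof of Theorem 2(a)** We first move all rewards to the last layer. Add states $\top,\bot$ to $L_2,\dots,L_{T+1}$, each leading to its next copy. From an original pair $(s,a)$, go to $\top$ with probability $(1-\gamma)r(s,a)$, go to $\bot$ with probability $(1-\gamma)(1-r(s,a))$, and otherwise follow $p$. Keep the name $p$ for the new kernel.

On the last layer put $f(\top)=H$, $f(\bot)=0$ and $f(s)=Hr(s)$. Then $V^\pi=P_1^\pi\cdots P_T^\pi f$ on $L_1$, where $P^\pi_t$ is the transition matrix out of $L_t$. Randomized decision rules give convex combinations of these vectors, whose $\nu$-norm is therefore also at most $C_M(s_0,a_0)$.

Let $Z$ be the maximum of $\sum_{s\in L_{T+1}}f(s)\langle\psi_s,e\rangle$ over vectors $e,\psi_s,v_{sa}$ such that $|e|\le1$ and, for $t\le T$,
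$$\sum_{s\in L_1}\psi_s=0,\qquad\sum_{s\in L_1}\frac{|\psi_s|^2}{\nu(s)}\le1,$$
$$\sum_av_{sa}=\psi_s,\qquad\sum_a|v_{sa}|^2\le|\psi_s|^2\qquad(s\in L_t),$$
$$\psi_{s'}=\sum_{s\in L_t}\sum_ap(s'|s,a)\,v_{sa}\qquad(s'\in L_{t+1}).$$
This is a semidefinite program in the Gram matrix. Its first line is a vector version of the unit ball of MMM's dual norm.

For a policy with $\|V^\pi\|_\nu>0$, start from the signed measure $\nu\cdot(V^\pi-\mathbb E_\nu V^\pi)/\|V^\pi\|_\nu$ and propagate it along $\pi$. This is a one-dimensional feasible solution of value $\|V^\pi\|_\nu$, which proves the left inequality.

Conversely, take a feasible solution. Set $w_s=\psi_s/|\psi_s|$ and $u_{sa}=(v_{sa}-\psi_s/A)/|\psi_s|$, both being zero if $\psi_s=0$. Then
$$v_{sa}=\psi_s/A+\langle\psi_s,w_s\rangle u_{sa},\qquad\sum_au_{sa}=0,\qquad\sum_a|u_{sa}|^2\le1.$$
Substituting at every layer writes the objective as $\sum_{I\subseteq\{1,\dots,T\}}F_I$. For $I=\{t_1<\dots<t_j\}$, the term $F_I$ is the sum over paths $(s_1,a_1,\dots,s_{T+1})$ of
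$$A^{j-T}f(s_{T+1})\prod_{t}p(s_{t+1}|s_t,a_t)\cdot\langle\psi_{s_1},w_{s_{t_1}}\rangle\langle u_{s_{t_1}a_{t_1}},w_{s_{t_2}}\rangle\cdots\langle u_{s_{t_j}a_{t_j}},e\rangle.$$
For $I=\emptyset$ the only inner product is $\langle\psi_{s_1},e\rangle$.

Apply Lemma 3 independently to each of the first $j$ inner products. For the first, use the single family $(\psi_s/\sqrt{\nu(s)})_{s\in L_1}$ with $b_s=\sqrt{\nu(s)}$. The scalars given by the inner product with $e$ already satisfy the lemma's constraints on $X$. We obtain
$$F_I=2^j\,\mathbb E[\mu^\top Q_1\cdots Q_Tf],\qquad\text{where }\sum_s\mu_s=0\text{ and }\sum_s\mu_s^2/\nu(s)\le1.$$
For $t\notin I$, $Q_t$ is the matrix of the uniform decision rule. For $t\in I$, $Q_t(s,\cdot)=\sum_ad_{sa}p(\cdot|s,a)$ with $d_{sa}=Y_sX_{sa}$.

The vector $(d_{sa})_a$ sums to zero and has $\ell_1$ norm at most $\sqrt A$. It is therefore $\sqrt A/2$ times a difference of two probability vectors. Expanding gives $2^j$ terms of the form $\pm(\sqrt A/2)^j\mu^\top V^\pi$ with $\pi$ randomized, and Cauchy–Schwarz gives $|\mu^\top V^\pi|\le\|V^\pi\|_\nu$. Hence $|F_I|\le(2\sqrt A)^jC_M(s_0,a_0)$. Summing over $I$ finishes the proof. $\square$

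**Proof of Theorem 2(b)** A projection game has a bipartite graph, alphabets $\Sigma,\Sigma'$, and a map $\phi_{ij}:\Sigma\to\Sigma'$ on each edge. Its value $\mathrm{val}$ is the largest fraction of edges with $\phi_{ij}(a(i))=b(j)$, over labelings $a,b$. By Minzer and Zheng (2024, Theorem 1.3), for arbitrarily large $q$ it is NP-hard to distinguish $\mathrm{val}\ge1/2$ from $\mathrm{val}\le q^{-1+\zeta}$, with alphabets of size at most $q$.

We encode labels by random signs, as is common in hardness proofs for norms (see Briët et al., 2015). Actions are pairs $(\sigma,a)\in\{\pm1\}\times\Sigma$, duplicated so that $A=2q$. Let $\nu$ be uniform on $L_1=\{x_+,x_-\}$. A state of $L_2,\dots,L_T$ is a pair $(\omega,i)$, where $i$ is drawn afresh at each step as the left end of a uniform edge.

- From $x_\pm$, the next $\omega$ is $\pm1$.
- In layers $2,\dots,T-1$, action $(\sigma,a)$ draws a uniform edge $(i,j)$ at $i$. It then draws $z\in\{\pm1\}^{\Sigma'}$ uniformly subject to $z_{\phi_{ij}(a)}=\sigma$. The next $\omega$ is $(j,z)$.
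- In layer $T$, the sign $\sigma$ selects an absorbing state of reward 1 or 0.

All other rewards vanish. So $C_M(s_0,a_0)=\frac12\gamma^TH\,\Gamma$, where $\Gamma$ is the largest difference, over policies, between the probabilities of reaching reward 1 from $x_+$ and from $x_-$.

Given optimal labelings, play $(\omega,a(i))$ in layer 2 and $(z_{b(j)},a(i))$ at the later states $((j,z),i)$. A satisfied edge preserves the sign, and an unsatisfied edge makes it uniform. The edges are independent, so $\Gamma\ge\mathrm{val}^{T-2}$.

Now fix any policy. Let $\mu_t$ be the difference between the laws of $\omega$ in layer $t$ from the two starts. Write $(\sigma_{\omega i},a_{\omega i})$ for the action at $(\omega,i)$, and $P(j)$ for the law of the right end of a uniform edge. Then
$$\mu_{t+1}(j,z)=P(j)\,2^{-|\Sigma'|}\sum_\omega\mu_t(\omega)\,\mathbb E\big[1+\sigma_{\omega i}z_{\phi_{ij}(a_{\omega i})}\,\big|\,j\big].$$
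The constant 1 cancels because $\mu_t$ has total mass zero. For fixed $\omega$, put $g_j(b)=\mathbb P(\phi_{ij}(a_{\omega i})=b\mid j)$. The coordinates of a uniform $z$ are orthonormal, so
$$\mathbb E_{j,z}\Big|\mathbb E\big[\sigma_{\omega i}z_{\phi_{ij}(a_{\omega i})}\mid j,z\big]\Big|\le\Big(\mathbb E_j\sum_bg_j(b)^2\Big)^{1/2}\le\Big(\mathbb E_j\max_bg_j(b)\Big)^{1/2}\le\sqrt{\mathrm{val}}.$$
Thus $\|\mu_{t+1}\|_1\le\sqrt{\mathrm{val}}\,\|\mu_t\|_1$, and $\Gamma\le\frac12\|\mu_T\|_1\le\mathrm{val}^{(T-2)/2}$.

The two cases differ by a factor of at least $(q^{(1-\zeta)/2}/2)^{T-2}$. For large $q$ this exceeds $A^{(1/2-\zeta)(T-2)}$. $\square$

## 3 Learning a model at the rate of its hardness

**Definition 2 (Sound learner)** *A learner receives $\mathcal S,\mathcal A,r,\gamma,K$ and $\varepsilon\in(0,1]$. It adaptively requests independent samples from the distributions $p(\cdot|s,a)$, stops after $N$ requests, and outputs a kernel with value functions $\widehat V^\pi$.*

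- *It is* sound *if, on every MDP of branching $K$, with probability at least $9/10$ it stops with $\sup_{\pi\in\Pi}\|V^\pi-\widehat V^\pi\|_\infty\le\varepsilon$.*
- *It is* efficient *if its running time is polynomial in the input length, $H$ and $1/\varepsilon$.*
- *Its* cost *on $M$ is the least $n$ such that $\mathbb P_M(N\le n)\ge9/10$.*

**Theorem 3 (Main result)** *Let $\tilde O$ hide powers of $\log(SAH/\varepsilon)$.*

*(a) There is a sound learner whose cost on every $M$ of branching $K$ is*
$$\tilde O\Big(KSA\Big[\frac{\bar C_M^2H^2}{\varepsilon^2}+\frac{H^2}{\varepsilon}\Big]\Big).$$

*(b) There is a sound and efficient learner whose cost on every such $M$ is*
$$\tilde O\Big(KSA\Big[\frac{\min\{K\bar C_M^2,1\}H^3}{\varepsilon^2}+\frac{H^2}{\varepsilon}\Big]\Big).$$

*Now let $S$ range over powers of two. Let $H,C,\varepsilon$ be rationals computable in time polynomial in $S$, with $H\ge\log^2S$, $\varepsilon\le C\le1$ and $H/\varepsilon\le S^{O(1)}$. Let $\mathfrak C_S$ be the class of MDPs with $S$ states, horizon $H$, $A=K=2$ and $\bar C_M\le C$.*

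*(c) For all large $S$, every sound learner has cost at least $\dfrac{c\,SC^2H^2}{\varepsilon^2\log^2S}$ on some member of $\mathfrak C_S$.*

*(d) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every sound and efficient learner has, for infinitely many $S$, cost at least $\dfrac{c\,SC^2H^3}{\varepsilon^2\log^3S}$ on some member of $\mathfrak C_S$.*

When $\varepsilon\le C^2$, (a) matches (c) and (b) matches (d), up to logarithms. At $C=1$, the bound in (d) is the rate that (b) achieves with no assumption on the norm.

**Important note** A learner that is promised $\bar C_M\le C$ can fix its sample size in advance and attain (a) efficiently, with $C$ in place of $\bar C_M$. The extra factor $H$ is the cost of knowing when to stop without such a promise.

### 3.1 Upper bounds

We use the Hellinger distance $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which avoids any dependence on the smallest transition probability.

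**Lemma 4** *Let $d=d(P,Q)$, $0\le f\le H$ and $|g|\le H$. Then*
$$|\mathbb E_Qf-\mathbb E_Pf|\le2d\|f\|_P+d^2H,\qquad\sqrt{\mathbb E_Qg^2}\le\sqrt{\mathbb E_Pg^2}+dH.$$
*If $P,Q$ are laws of $T$ successive draws whose conditional laws are always within distance $\alpha$, then $d\le\alpha\sqrt T$.*

Both learners proceed in rounds $n=1,2,4,\dots$. In round $n$ they hold $n$ samples per pair and form the empirical MDP $\widehat M_n$, whose kernel $\widehat p_n$ they output on stopping. Put
$$\alpha_n^2=\frac{K\ln(n+1)+\ln(20SAn)}{n}.$$
For each pair, the method of types gives $\mathbb P(\mathrm{KL}(\widehat p_n\|p)>x)\le(n+1)^Ke^{-nx}$ (Cover and Thomas, 2006). Also $d^2\le\mathrm{KL}$. By a union bound, with probability at least $9/10$ every row of $\widehat p_n$ is within $\alpha_n$ of the true row in every round. We work on this event.

**Proof of Theorem 3(a)** Let $\mathcal P_n$ be the set of kernels whose rows are within $\alpha_n$ of those of $\widehat p_n$. Stop when $\|V_q^\pi-\widehat V^\pi\|_\infty\le\varepsilon$ for all $q\in\mathcal P_n$ and $\pi\in\Pi$. This is sound because $p\in\mathcal P_n$.

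Let $\pi^{(t)}$ denote $\pi$ shifted by $t$ steps. Telescoping gives
$$V_q^\pi(s)-V^\pi(s)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E^\pi_{q,s}\Big[\sum_{s'}(q-p)(s'|X_t,A_t)\,V^{\pi^{(t+1)}}(s')\Big].$$
The rows of any $q\in\mathcal P_n$ are within $2\alpha_n$ of those of $p$. By Lemma 4, the absolute value of this expression is at most $4H(\alpha_n\bar C_M+\alpha_n^2H)$. The same bound holds for $q=\widehat p_n$. The learner therefore stops once $8H(\alpha_n\bar C_M+\alpha_n^2H)\le\varepsilon$, which gives the stated cost. $\square$

**Proof of Theorem 3(b)** Let $T=\lceil H\ln(2H/\varepsilon)\rceil$, so that $\gamma^TH\le\varepsilon/2$. Let $h_n$ be a rational between $\alpha_n\sqrt T$ and twice that number. Using Lemma 1, compute $w_n\in[W_T(\widehat M_n),W_T(\widehat M_n)+\varepsilon]$. Stop when
$$2h_nw_n+h_n^2H\le\varepsilon/2.\tag{2}$$

Under any $\pi$, the laws of the first $T$ steps in $M$ and $\widehat M_n$ are within $h_n$. Apply Lemma 4 with $P$ the law in $\widehat M_n$, and Lemma 1 to $\widehat M_n$. The two expectations of $G_T$ differ by at most the left side of (2). Both tails lie in $[0,\varepsilon/2]$, so the learner is sound.

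Under any controller, the two-walker laws are within $\sqrt2h_n$. Lemmas 4 and 1 then give
$$w_n\le B+\tfrac32\varepsilon+\sqrt2h_nH,\qquad\text{where }B=H\min\{1,2\sqrt K\bar C_M\}.$$
So (2) holds once $h_n^2\le c\min\{\varepsilon^2/B^2,\varepsilon/H\}$, which gives the stated cost. Finally, $w_n\le H+\varepsilon$ for every sample, so the learner always stops within polynomial time. $\square$

### 3.2 Lower bounds

**Lemma 5** *Let $M,M_1,\dots,M_m$ have branching $K$. Suppose that $M_j$ differs from $M$ only in the transitions from a state $g_j$, where the $g_j$ are distinct, and that $\mathrm{KL}(p(\cdot|g_j,a)\,\|\,p_j(\cdot|g_j,a))\le\kappa$ for all $a$. Suppose also that, for each $j$, some value $V^\pi(s)$ differs by more than $2\varepsilon$ between $M$ and $M_j$. Then every sound learner satisfies*
$$\mathbb P_M\big(N\le m/(50\kappa)\big)\le3/10.$$

Below we use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. Since $\theta\le2/\log S$, we may assume that $\theta\le\eta/48$. In particular $\beta\ge3/4$.

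**Proof of Theorem 3(c)** Take any relay MDP and redirect both actions of every literal state to $y_+$. Set $\lambda=C$ and all $\varphi_j=1/2$. Every policy has $V(x_+)-V(x_-)=C$, so values within a layer differ by at most $C$ and $M\in\mathfrak C_S$. A policy that always uses gate $j$ has
$$V(x_+)=C+C(1-\varphi_j)\frac{\beta}{1-\beta}.$$
Obtain $M_j$ by raising $\varphi_j$ by $\delta=4\varepsilon\theta/C\le1/4$. The value changes by at least $3C\delta/(4\theta)=3\varepsilon$. Lemma 5 applies with $\kappa=6\delta^2=96\varepsilon^2\theta^2/C^2$. Since $m=S/32$ and $\theta\le2\log S/H$, the claim follows. $\square$

**Proof of Theorem 3(d)** Given a formula, build its relay MDP $M$ with $\lambda=\eta C/2$ and all $\varphi_j=\theta$. Put
$$\delta=\frac{24\varepsilon\theta^2}{\lambda}\le\theta,\qquad\kappa=\frac{2\delta^2}{\theta},\qquad n_0=\frac{m}{50\kappa}\ge\frac{c\,SC^2H^3}{\varepsilon^2\log^3S}.$$

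Suppose the formula is satisfiable. Obtain $M_j$ by raising $\varphi_j$ to $\theta+\delta$. By (1), the value of a fixed stationary policy changes by
$$\frac{\lambda\beta\delta}{(1-\beta+\beta\theta)(1-\beta+\beta(\theta+\delta))}\ge\frac{\lambda\delta}{8\theta^2}=3\varepsilon.$$
The divergence at the gate is at most $\kappa$. By Lemma 5, any sound learner stops within $n_0$ samples with probability at most $3/10$.

If the formula is far, then $M\in\mathfrak C_S$ by Lemma 2.

Now suppose that a sound and efficient learner has cost at most $n_0$ throughout $\mathfrak C_S$ for all large $S$. Simulate it on $M$, which takes polynomial time with negligible sampling error, and answer "far" if it stops within $n_0$ samples. Up to that error, this answer has probability at least $9/10$ on far formulas and at most $3/10$ on satisfiable ones. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. $\square$

**Note** MMM ask how much other $L_q$ or Orlicz distribution-norms could help. In the members of $\mathfrak C_S$ used above, the values of the successors of any pair differ by at most $2C$ under every policy. All such norms are therefore $O(C)$ on these MDPs. Parts (c) and (d) hold for each of them, with constants depending on the norm.

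## 4 Discussion and conclusion

The saving promised by MMM's simulation lemma can be obtained without knowing the norm, given unlimited computation. With bounded branching and in the range of Theorem 3, a polynomial-time learner loses one factor of the horizon, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No improvement of the concentration inequality, the sampling rule or the choice of $L_q$ or Orlicz norm avoids this loss.

These results concern models that are accurate for all policies, and they do not limit the adaptive regret bounds cited above. Our efficient upper bounds use the norm over time-dependent policies. For the norm over stationary policies alone, the proof of Theorem 3(a) and all the lower bounds still apply. The loss is then at least a factor of the horizon, up to logarithms, and we do not know whether it is larger. The optimal dependence on the branching also remains open.

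# Supplementary material

## A Proofs regarding the approximation of the norm

### A.1 Proof of Lemma 1

Letting both walkers follow $\pi$ is an admissible controller, and gives $\mathbb ED_T^2=2\operatorname{Var}^\pi(G_T)$. Also $|D_T|\le H$ always.

For the remaining bound, let $\rho(x,y)=\sup_{\pi\in\Pi}(V^\pi(x)-V^\pi(y))$. Then $\rho(x,x)=0$ and $|\rho|\le H$. If $x\ne y$ or $a=b$, some decision rule plays $a$ at $x$ and $b$ at $y$. Following that rule by any $\pi$ shows that
$$\rho(x,y)\ge r(x,a)-r(y,b)+\gamma\big(\mathbb E_{p(\cdot|x,a)}V^\pi-\mathbb E_{p(\cdot|y,b)}V^\pi\big).$$
For every $\pi$, each possible successor $x'$ satisfies
$$|V^\pi(x')-\mathbb E_{p(\cdot|x,a)}V^\pi|\le\bar C_M\,p(x'|x,a)^{-1/2}.$$
Put $\xi_t=\bar C_M\,p(X_{t+1}|X_t,A_t)^{-1/2}$, and define $\xi'_t$ likewise for the second walker. Taking the supremum over $\pi$ gives, along every trajectory,
$$r(X_t,A_t)-r(Y_t,B_t)\le\rho(X_t,Y_t)-\gamma\rho(X_{t+1},Y_{t+1})+\gamma(\xi_t+\xi'_t).$$
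Multiply by $\gamma^t$ and sum, then do the same with the walkers exchanged. This yields
$$|D_T|\le\gamma^TH+\sum_{t<T}\gamma^{t+1}(\xi_t+\xi'_t).$$
Both $\xi_t$ and $\xi'_t$ have second moment at most $K\bar C_M^2$, so Minkowski's inequality gives the bound.

To compute $W_T$, round each $\gamma^tr(s,a)$ down to a multiple of $\tau/T$. This changes $D_T$, and hence $W_T$, by at most $\tau$. The partial sums now take $O(1+HT/\tau)$ values. Backward induction on the time, the two states and the partial sum maximizes the expected final square exactly. Adding the accumulated reward to the state is a standard device; see Mannor and Tsitsiklis (2011). $\square$

### A.2 Proof of Lemma 2

Suppose the formula is far, and fix $\pi$. At time $k+2$, it selects one literal of each variable. Consider the assignment that makes the selected literals false.

If variable $i$ has $d_i$ occurrences, its selected literal is reached from $x_+$ with probability $d_i/(4m)$. From $x_-$ it is reached with some probability $q_i\le d_i/m$. Every falsified clause leads to a selected literal, so $\sum_iq_i\ge\eta$. The two laws on the literal layer therefore share mass at least $\sum_iq_i/4\ge\eta/4$.

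Let $\Delta=\sup_\pi|V^\pi(x_+)-V^\pi(x_-)|$, which is finite. In a layer $i\ge1$, each value is $\gamma^{\ell-i}$ times a convex combination of the values of $x_+$ and $x_-$ under one common shifted policy. So values within any layer differ by at most $\Delta$. The shared mass then gives
$$\Delta\le\lambda+(1-\eta/4)\Delta,$$
that is, $\Delta\le4\lambda/\eta$. The successors of a pair lie in one layer, so $\bar C_M\le\Delta/2$.

Now fix a satisfying assignment. Let variable states select their false literal, and let clauses select a true literal. Send false literals to $y_+$ and true literals to $y_-$, and use gate $j$. Then $x_-$ always returns to itself without reward, while $x_+$ returns to itself after $\ell$ steps with probability $1-\varphi_j$. This gives (1). $\square$

### A.3 Proof of Lemma 3

Krivine (1979) shows that for finitely many unit vectors $u,w$ there are random signs $X_u,Y_w$ with
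$$\langle u,w\rangle=\frac{\pi}{2\ln(1+\sqrt2)}\,\mathbb E[X_uY_w].$$
The constant is less than 2. After rescaling, arbitrary vectors admit random variables with $|X_u|\le|u|$, $|Y_w|\le|w|$ and $\langle u,w\rangle=2\mathbb E[X_uY_w]$.

Apply this to the $w_j$ and to the vectors $u_{i\sigma}=\sum_a\sigma_au_{ia}$, where $\sigma$ ranges over sign vectors. Set $X_{ia}=\mathbb E_\sigma[\sigma_aX_{u_{i\sigma}}]$ with $\sigma$ uniform. The inner-product identity follows by linearity. Bessel's inequality gives
$$\sum_aX_{ia}^2\le\mathbb E_\sigma|u_{i\sigma}|^2=\sum_a|u_{ia}|^2\le1.$$
Finally, project $(X_{ia})_a$ orthogonally onto $b^\perp$. This does not increase its norm. It preserves the identity because $(\langle u_{ia},w_j\rangle)_a$ already lies in $b^\perp$. $\square$

## B Proofs regarding learning

### B.1 Proof of Lemma 4

Write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$. Summing against $f-\mathbb E_Pf$ and using Cauchy–Schwarz gives the first inequality. The second is the triangle inequality for $g\sqrt Q$ and $g\sqrt P$ in $\ell_2$.

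The last claim is trivial if $\alpha^2>2$. Otherwise, summing out the draws from last to first gives
$$1-d^2/2=\sum\sqrt{PQ}\ge(1-\alpha^2/2)^T\ge1-T\alpha^2/2.\qquad\square$$

### B.2 Proof of Lemma 5

Abort the learner if it requests more than $m/(50\kappa)$ samples. Under $M$, some $g_j$ is then sampled at most $1/(50\kappa)$ times in expectation. By the chain rule, the divergence between the laws of the transcript under $M$ and $M_j$ is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Let $E$ be the event that the learner stops without being aborted and its output is accurate for $M$. Such an output is inaccurate for $M_j$. So $\mathbb P_{M_j}(E)\le1/10$, and hence $\mathbb P_M(E)\le2/10$. An inaccurate output under $M$ has probability at most $1/10$, and adding the two bounds gives $3/10$. $\square$
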